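\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\X}{\mathbf X}
\newcommand{\D}{\mathcal D}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Exact risk and optimal weights for the general bootstrap of the empirical process, with an application to kernel smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine which weights make the generalized bootstrap closest in law to the empirical process. For weights of skewness $\kappa$, the expected squared Mallows distance in $L^2(dF)$ is asymptotic to $\big(\frac1{4\pi}+\frac{(\kappa-1)^2}{12\sqrt3\,\pi}\big)\frac{\log n}{n}$, and $1/(4\pi)$ is the local minimax constant among all estimators. We also find the best constants in the mean-square Koml\'os--Major--Tusn\'ady approximation of the empirical process and of its bootstrap. As an application, we compute the gain from resampling a kernel density estimator.
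\end{abstract}

\section{Introduction and Main Results}

Consider an i.i.d.\ sample $\X=(X_1,\ldots,X_n)$ from a continuous distribution function $F$, with empirical distribution function $F_n$ and empirical process
\[
\alpha_n(t)=\sqrt n\,(F_n(t)-F(t)),\qquad t\in\mathbb R .
\]
Independently of $\X$, take i.i.d.\ copies $Z_1,\ldots,Z_n$ of a random variable $Z>0$ such that
\begin{enumerate}
\item[(A1)] $\E Z=1$ and $\operatorname{Var}Z=1$;
\item[(A2)] $\E e^{tZ}<\infty$ for some $t>0$.
\end{enumerate}
With $T_n=Z_1+\cdots+Z_n$, the \emph{generalized bootstrapped empirical process} is
\[
\alpha_n^*(t)=\sqrt n\,\Big(\sum_{i=1}^n\frac{Z_i}{T_n}\mathbf 1\{X_i\le t\}-F_n(t)\Big).
\]
Exponential $Z$ gives the Bayesian bootstrap of Rubin \cite{Rubin}. Efron's bootstrap \cite{Efron} uses multinomial frequencies in place of $Z_i/T_n$.

Like $\alpha_n$, these processes converge weakly to $B\circ F$, where $B$ is a Brownian bridge; see Bickel and Freedman \cite{BF} and Mason and Newton \cite{MN}. Koml\'os, Major and Tusn\'ady \cite{KMT} coupled $\alpha_n$ with its limit at the uniform rate $n^{-1/2}\log n$. For weighted bootstraps, approximations at this rate are given by Horv\'ath, Kokoszka and Steinebach \cite{HKS} and, under (A1) and (A2), by Bouzebda and El-Dakkak \cite{BE}. The rate is the same for every $Z$, so these results give no reason to prefer one system of weights to another. We ask: \emph{for which $Z$ can $\alpha_n^*$ be coupled most closely with the process it imitates, and can any other method do better?}

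We measure closeness by the Mallows distance, which was brought into bootstrap theory in \cite{BF}. For laws $P,Q$ on $L^2(dF)$, put
\[
d_F^2(P,Q)=\inf\Big\{\E\int (y-y')^2\,dF:\ y\sim P,\ y'\sim Q\Big\}.
\]
Let $P_{n,F}$ and $P_{\infty,F}$ be the laws of $\alpha_n$ and $B\circ F$, and let $P_n^*$ be the conditional law of $\alpha_n^*$ given $\X$. Optimal couplings can be selected measurably \cite[Corollary 5.22]{Villani}. Thus $\E d_F^2(P_n^*,P)$ is the least value of $\E\int(\alpha_n^*-y')^2dF$ over processes $y'\sim P$ that are \emph{independent of the sample}. Set
\[
\kappa=\E(Z-1)^3=\E Z^3-4,\qquad a=\frac1{4\pi},\qquad b=\frac1{12\sqrt3\,\pi}.
\]

\begin{theorem}\label{t1}
Under {\rm (A1)} and {\rm (A2)}, the left sides below do not depend on the continuous $F$, and as $n\to\infty$,
\begin{align}
\E\, d_F^2(P_n^*,P_{n,F})&\sim\big(a+b(\kappa-1)^2\big)\frac{\log n}{n},\label{r1}\\
\E\, d_F^2(P_n^*,P_{\infty,F})&\sim\big(a+b\kappa^2\big)\frac{\log n}{n},\label{r2}\\
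d_F^2(P_{n,F},P_{\infty,F})&\sim b\,\frac{\log n}{n}.\label{r3}
\end{align}
Relations \eqref{r1} and \eqref{r2} also hold for Efron's bootstrap, with $\kappa=1$.
\end{theorem}

\noindent{\bf Remark 1.} Relations \eqref{r2} and \eqref{r3} are the optimal mean-square forms of the approximations in \cite{BE} and \cite{KMT}. The closest work we know is that of Huang, Lin, Wang and Pang \cite{HLWP}, who bound the Mallows distance between empirical and Gaussian processes in negative Sobolev norms and leave a logarithmic gap at the critical index. In dimension one, the critical case corresponds to \eqref{r3}. There their results give a lower bound $c/n$, from a third moment, and an upper bound $C\log n/n$, from the dyadic Hungarian construction. They attribute the one-dimensional upper rates to the construction in \cite{HD}. We know of no earlier determination of any of the three constants.

\medskip
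No choice of weights removes the term $a$ from \eqref{r1}. Our second result shows that no other estimator can reduce it uniformly. For a continuous $F_0$ and $0<\delta<1$, let $\mathcal U_\delta$ be the set of distributions $F\ll F_0$ with $|dF/dF_0-1|\le\delta$.

\begin{theorem}\label{t2}
For every such $F_0$ and $\delta$,
\[
\lim_{n\to\infty}\ \frac n{\log n}\ \inf_{Q_n}\ \sup_{F\in\mathcal U_\delta}\E_F\, d_F^2\big(Q_n(\X),P_{n,F}\big)=\frac1{4\pi},
\]
where $Q_n$ ranges over all measurable maps from samples to laws on $L^2(dF_0)$. In particular, the generalized bootstrap is asymptotically minimax if and only if $\E Z^3=5$.
\end{theorem}

\noindent{\bf Remark 2.} Efron's bootstrap is asymptotically minimax. So is the generalized bootstrap in which $Z=(3\mp\sqrt5)/2$ with probabilities $(5\pm\sqrt5)/10$, a shift of Mammen's two-point law \cite{Mammen}. The Bayesian bootstrap has $\kappa=2$, and its risk exceeds the minimum by the factor $1+1/(3\sqrt3)\approx1.19$.

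For real-valued statistics, the condition $\kappa=1$ is familiar from Edgeworth expansions \cite{Liu,Weng,Mammen,BB}, and a minimax property of the bootstrap was proved by Beran \cite{Beran}. Rio \cite{Rio} found the exact Mallows constants in the one-dimensional central limit theorem. Those constants distinguish lattice from non-lattice laws, whereas ours do not.

\medskip
The proofs are in Section 3. The upper bounds use the successive conditioning of \cite{KMT}, but split each interval into $M$ parts. Quantile coupling is replaced by a multivariate Cornish--Fisher map adapted to the $L^2$ norm. The main error is of order $\log M$ per generation, and all other errors, including rounding, are bounded independently of $M$. Letting $M\to\infty$ gives the sharp constants. The lower bounds use an explicit cubic potential. Linearizing a transport problem in this way follows work on random matching \cite{CLPS,AST}, where $1/(4\pi)$ arises from the same lattice sum.

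\section{An application to kernel density estimation}

Suppose that $F$ has a bounded, strictly positive density $f$ on $\mathbb R$. Let
\[
f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),
\]
where the kernel $K$ and the bandwidth $h=h_n\to0$ satisfy
\begin{enumerate}
\item[(K1)] $K$ is a bounded probability density with compact support;
\item[(K2)] $\log(1/h)/\log n\to\beta\in(0,1]$, and $\int(\E f_{n,h}-f)^2/f=O(1/n)$.
\end{enumerate}
The smoothed bootstrap draws $n$ observations from $f_{n,h}$. Let $\widetilde P_n$ be the conditional law, given $\X$, of their empirical process, centered at the distribution function of $f_{n,h}$.

\begin{theorem}\label{t3}
Under {\rm (K1)} and {\rm (K2)},
\[
\E\, d_F^2(\widetilde P_n,P_{n,F})\sim\frac{\log(1/h)}{4\pi n}.
\]
\end{theorem}

\noindent{\bf Remark 3.} If $f$ is normal and $K$ is symmetric, the integral in (K2) is $O(h^4)$. The choice $h=n^{-1/4}$ then divides the risk of the best weighted bootstrap by four. For smooth real functionals, smoothing typically has only a second-order effect \cite{HDR}; here it changes the leading term. This is consistent with Theorem \ref{t2}, since $\mathcal U_\delta$ imposes no smoothness.

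\section{Proofs}

We write $\E^*$ for expectation given $\X$, $\|\cdot\|$ for the norm of $L^2[0,1]$ and the associated operator norm, and $d$ for the associated Mallows distance. Euclidean norms and lengths of intervals are denoted by $|\cdot|$. Measures are identified with their distribution functions, and $\nu(v)=\int v\,d\nu$. Constants $C$ and $C_p$ depend neither on $n$ nor on the integer $M$ introduced below.

The map $y\mapsto y\circ F$ is an isometry of $L^2[0,1]$ onto $L^2(dF)$. Applying $F$ to all observations, we may therefore take $F$ uniform on $[0,1]$ in Theorems \ref{t1} and \ref{t3}. We treat two models together.
\begin{enumerate}
\item[(W)] $G=F_n$ and $R=\sum_{i\le n}Z_i\delta_{X_i}$.
\item[(R)] $G$ is a probability measure on $(0,1]$ determined by $\X$, and $R=\sum_{i\le n}\delta_{X_i^*}$, where the $X_i^*$ are conditionally i.i.d.\ with law $G$. Here we set $\kappa=1$.
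\end{enumerate}
Put $N=nG$ and $Y=R-R((0,1])\,G$. In both models,
\begin{equation}\label{cov}
\E^*Y(I)Y(I')=N(I\cap I')-N(I)N(I')/n .
\end{equation}
In model (R), $n^{-1/2}Y$ is Efron's process, the smoothed bootstrap process, or an independent copy of $\alpha_n$, according to the choice of $G$.

In model (W), $Y=\sum_i(Z_i-1)(\delta_{X_i}-F_n)$ and $n^{-1/2}Y=(T_n/n)\alpha_n^*$. If $T_n\ge n/2$, then $\|\alpha_n^*-n^{-1/2}Y\|\le2|1-T_n/n|\,\|n^{-1/2}Y\|$. On the complementary event, which has probability $O(n^{-2})$, this norm is at most $\sqrt n$. Hence $\E\|\alpha_n^*-n^{-1/2}Y\|^2=O(1/n)$, and we may replace $\alpha_n^*$ by $n^{-1/2}Y$.

\medskip
\noindent{\bf Potentials for the lower bounds.} If $\phi$ is a smooth functional and $\|\nabla^2\phi\|\le\eta$ on the segment $[y,y']$, Taylor's formula gives
\begin{equation}\label{dual}
(1+\eta)\|y-y'\|^2\ge2\big(\phi(y)-\phi(y')\big)-\|\nabla\phi(y')\|^2 .
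\end{equation}
For $k\ge1$, let $e_k(t)=\sqrt2\cos\pi kt$ and $s_k(t)=\sqrt2\sin\pi kt$. Put
\[
w_k=w_k(y)=\pi k\langle y,s_k\rangle,\qquad S_Ly=\sum_{k\le L}w_k(y)e_k .
\]
If $\nu$ is a signed measure of total mass zero, then $w_k(\nu)=\nu(e_k)$. For such $\nu$ write $\nu_{jk}=\nu(e_je_k)$, and let $t_{jkl}=\int_0^1e_je_ke_l$. With all indices running from $1$ to $L$, define
\begin{align*}
\phi_\nu(y)&=\frac1{2\pi^2}\sum_{j,k}\frac{\nu_{jk}w_jw_k}{j^2+k^2},&
q(\nu)&=\frac1{2\pi^2}\sum_{j,k}\frac{\nu_{jk}^2}{j^2+k^2},\\
\chi(y)&=\frac1{6\pi^2}\sum_{j,k,l}\frac{t_{jkl}w_jw_kw_l}{j^2+k^2+l^2},&
c_L&=\frac1{6\pi^2}\sum_{j,k,l}\frac{t_{jkl}^2}{j^2+k^2+l^2}.
\end{align*}
We have $t_{jkl}=2^{-1/2}$ if one index is the sum of the other two, and $t_{jkl}=0$ otherwise. Comparison with integrals gives
\begin{equation}\label{sums}
\begin{split}
\frac1{2\pi^2}\sum_{j,k\le L}\frac1{j^2+k^2}&=a\log L+O(1),\\
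c_L=\frac1{8\pi^2}\sum_{j+k\le L}\frac1{j^2+jk+k^2}&=b\log L+O(1).
\end{split}
\end{equation}
For the second sum, fix $j+k$ and use $\int_0^1(1-u+u^2)^{-1}du=2\pi/(3\sqrt3)$. We also record that, for uniform $U$,
\begin{equation}\label{var}
\operatorname{Var}(e_je_k(U))=1-\tfrac12\delta_{jk}.
\end{equation}

\begin{lemma}\label{l1}
{\rm (i)} We have $\|\nabla^2\phi_\nu\|\le\frac12\|S_{2L}\nu\|_\infty$ and $\|\nabla^2\chi(y)\|\le\frac12\|S_Ly\|_\infty$. If $\nu$ has a density $\nu'$, then also $\|\nabla^2\phi_\nu\|\le\frac12\|\nu'\|_\infty$.

{\rm (ii)} Let $F$ have a density $f$ on $[0,1]$, and let $y'$ have law $P_{n,F}$ or $P_{\infty,F}$. For fixed $\nu$, $\E\|\nabla\phi_\nu(y')\|^2\le\|f\|_\infty\, q(\nu)$. If $f=1$ and $L\le n$, then $\E\|\nabla\chi(y')\|^2\le c_L+C$.
\end{lemma}

\noindent{\bf Proof.} (i) For $u\in L^2[0,1]$, put $U_s=\sum_{j\le L}je^{-sj^2}\langle u,s_j\rangle e_j$. Then $\int_0^\infty\|U_s\|^2ds\le\frac12\|u\|^2$, and
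\begin{align*}
\nabla^2\phi_\nu(u,u)&=\int_0^\infty\nu(U_s^2)\,ds,\\
\nabla^2\chi(y)(u,u)&=\int_0^\infty\Big\langle U_s^2,\sum_{l\le L}e^{-sl^2}w_l(y)e_l\Big\rangle ds .
\end{align*}
Since $U_s^2$ is a cosine polynomial of degree at most $2L$, we have $\nu(U_s^2)=\langle U_s^2,S_{2L}\nu\rangle$. The Neumann heat semigroup $e_l\mapsto e^{-sl^2}e_l$ contracts the supremum norm. The three bounds follow.

(ii) The second-moment matrix of $(w_k(y'))_k$ is at most $\|f\|_\infty$ times the identity, and $\langle\nabla\phi_\nu,s_j\rangle=\pi^{-1}j\sum_k\nu_{jk}w_k/(j^2+k^2)$. Square, sum over $j$, and symmetrize in $j,k$ to get the first bound.

Next, $\langle\nabla\chi,s_j\rangle=w^{\mathsf T}A_jw$, where $(A_j)_{kl}=jt_{jkl}/(2\pi(j^2+k^2+l^2))$. When $f=1$, expanding fourth moments gives
\[
\E(w^{\mathsf T}A_jw)^2\le(\operatorname{tr}A_j)^2+2\sum_{k,l}(A_j)_{kl}^2+\frac4n\Big(\sum_{k,l}|(A_j)_{kl}|\Big)^2 .
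\]
Here $|\operatorname{tr}A_j|\le C/j$ and $\sum_{k,l}|(A_j)_{kl}|\le C\sum_kj/(j^2+k^2)\le C$. By symmetrization, the middle terms sum over $j$ to $c_L$. \hfill$\Box$

\medskip
\noindent{\bf Coupling within one interval.} Fix $M\ge2$. Let $\V=\{v\in\mathbb R^M:\sum_rv_r=0\}$, with orthogonal projection $\Pi$, standard Gaussian law $\gamma$ and Gaussian density $\varphi$. For $v\in\V$, let $[v]$ be the polygonal function on $[0,1]$ with vertices $(r/M,\,v_1+\cdots+v_r)$, $0\le r\le M$. For $1\le k<M$, put
\[
u_k(r)=\sqrt{2/M}\,\cos\frac{\pi k(r-1/2)}M,\qquad\omega_k=2M\sin\frac{\pi k}{2M}.
\]
The $u_k$ form an orthonormal basis of $\V$, and we write $v^{(k)}=\langle v,u_k\rangle$. The partial sums of $u_k$ are $(M/\omega_k)\sqrt{2/M}\sin(\pi kr/M)$. By convexity and orthogonality,
\begin{equation}\label{norm}
\|[v]\|^2\le\frac1M\sum_r(v_1+\cdots+v_r)^2=M\sum_k\frac{(v^{(k)})^2}{\omega_k^2}.
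\end{equation}
Products of vectors are taken coordinatewise. For $z\in\mathbb R^M$ and $x\in\V$, define $\Lambda(z,x)$ and $\psi(x)$ in $\V$ by
\begin{align*}
\Lambda(z,x)^{(j)}&=\sum_k\frac{\omega_j^2\,\langle z,u_ju_k\rangle}{\omega_j^2+\omega_k^2}\,x^{(k)},\\
\psi(x)^{(j)}&=\frac12\sum_{k,l}\frac{\omega_j^2\,\langle u_j,u_ku_l\rangle}{\omega_j^2+\omega_k^2+\omega_l^2}\,(x^{(k)}x^{(l)}-\delta_{kl}).
\end{align*}
Note that $\Lambda(\mathbf 1,x)=x/2$. For $g\sim\gamma$ and $\theta\in\V$, Gaussian integration by parts and symmetrization give
\begin{equation}\label{ft}
\E\big[\ii\langle\theta,\Lambda(z,g)+\kappa\psi(g)\rangle e^{\ii\langle\theta,g\rangle}\big]=e^{-|\theta|^2/2}H_z(\ii\theta),
\end{equation}
where $H_z(v)=\frac12\sum_rz_rv_r^2+\frac\kappa6\sum_rv_r^3$.

\begin{lemma}\label{l2}
We have $\E\|[\psi(g)]\|^2\le b\log M+C$. If $z$ is independent of $g$ and $\E\langle z,v\rangle^2\le\lambda|v|^2$ for all $v\in\mathbb R^M$, then $\E\|[\Lambda(z,g)]\|^2\le\lambda(a\log M+C)$.
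\end{lemma}

\noindent{\bf Proof.} By \eqref{norm} and symmetrization, the two expectations are at most
\[
\frac16\sum_{j,k,l}\frac{M\langle u_j,u_ku_l\rangle^2}{\omega_j^2+\omega_k^2+\omega_l^2}
\qquad\text{and}\qquad
\frac\lambda2\sum_{j,k}\frac{M|u_ju_k|^2}{\omega_j^2+\omega_k^2}.
\]
The second numerator is at most $1+\frac12\delta_{jk}$. The first equals $t_{jkl}^2$, except that it is $1/2$ when $j+k+l=2M$. As $\omega_k\ge2k$, these exceptional terms contribute $O(1)$. Moreover $0\le\pi^2k^2-\omega_k^2\le Ck^4/M^2$. Replacing each $\omega_k$ by $\pi k$ therefore changes each of the $O(M^2)$ nonzero summands by $O(M^{-2})$. Now use \eqref{sums}. \hfill$\Box$

\medskip
Let $m\ge1$ and $N_r=m+\sqrt m\,z_r\ge0$ for $r\le M$. Put $N_+=\sum_rN_r$ and $p_r=N_r/N_+$. We consider a random vector $V\in\V$ of either of two kinds.
\begin{enumerate}
\item[(W)] The $N_r$ are integers and $\ell=N_+$. Fixed numbers $x_1,\ldots,x_\ell$ with sum zero are divided uniformly at random into groups of sizes $N_1,\ldots,N_M$, and $V_r$ is the sum in group $r$.
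\item[(R)] $V+\ell p$ is multinomial with parameters $\ell$ and $p$. Here we put $x_1=\cdots=x_\ell=1$.
\end{enumerate}
Let $\sigma_k=N_+^{-1}\sum_ix_i^k$, and fix $c_0\in(0,1)$ independently of $M$. Call the configuration \emph{regular} if
\[
\max_r|z_r|\le m^{0.01},\qquad\max_i|x_i|\le m^{0.01},\qquad|\sigma_2-1|+|\sigma_3-\kappa|\le m^{-0.49},
\]
and if, in case (W), each of $[c_0,1/c_0]$ and $[-1/c_0,-c_0]$ contains at least $c_0\ell$ of the $x_i$.

\begin{lemma}\label{l3}
For a regular configuration with $m\ge m_0(M)$, there is a coupling of $V$ with $g\sim\gamma$ such that
\[
\E\big\|[V-\sqrt m\,g-\Lambda(z,g)-\kappa\psi(g)]\big\|^2\le C+CMm(\sigma_2-1)^2 .
\]
\end{lemma}

\noindent{\bf Proof.} In this proof, $c>0$ and the constants in $O(\cdot)$ may depend on $M$. They are uniform over regular configurations.

\emph{Smoothing.} Let $\zeta'_1,\ldots,\zeta'_{M-1}$ be i.i.d.\ and independent of $V$, with a fixed symmetric Schwartz density whose Fourier transform is supported in $[-c_0,c_0]$. Put $\zeta'_0=\zeta'_M=0$ and $\zeta_r=\zeta'_r-\zeta'_{r-1}$. Then $\E\|[\zeta]\|^2\le C$, and the characteristic function of $\zeta$ vanishes outside
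\[
\Theta=\{\theta\in\V:\ |\theta_r-\theta_{r+1}|\le c_0\text{ for all }r<M\}.
\]
We shall expand the density of $\xi=(V+\zeta)/\sqrt m$.

\emph{The characteristic function.} Put $\tau(s)=\sum_rp_re^{\ii(s_r-\langle p,s\rangle)}$. In case (R), $\E e^{\ii\langle\theta,V\rangle}=\tau(\theta)^\ell$. In case (W), assign the $x_i$ to groups independently with probabilities $p$, and condition on the group sizes, as in Erd\H os and R\'enyi \cite{ER}. This gives
\[
\E e^{\ii\langle\theta,V\rangle}=\frac{A(\theta)}{A(0)},\qquad A(\theta)=\int_{\mathbb T}\prod_i\tau(s+x_i\theta)\,ds,
\]
where $\mathbb T=\{s\in\V:|s_r-s_{r+1}|\le\pi\text{ for all }r<M\}$.

Let $|t|_\circ$ denote the distance from $t$ to $2\pi\mathbb Z$. As $p_r\ge c$, we have $|\tau(s)|\le\exp(-c\sum_r|s_r-s_{r+1}|_\circ^2)$. Suppose that $x,-x'\in[c_0,1/c_0]$, $|t|\le c_0$ and $|u|\le\pi$. Then $|(x-x')t|<\pi$, so
\[
2c_0|t|\le|u+xt|_\circ+|u+x't|_\circ,\qquad|u|\le|u+xt|_\circ+|t|/c_0 .
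\]
Pairing the $x_i$ in the two intervals from the definition of regularity, we obtain
\begin{equation}\label{decay}
\prod_i|\tau(s+x_i\theta)|\le e^{-cm(|s|^2+|\theta|^2)},\qquad s\in\mathbb T,\ \theta\in\Theta .
\end{equation}
In case (R), this bound holds with $s=0$.

Let $\mathfrak c_k(s)$ be the $k$th cumulant of a variable equal to $s_r$ with probability $p_r$. For $\theta\in\V$,
\begin{align*}
\frac{N_+}m\mathfrak c_2(\theta)&=|\theta|^2+m^{-1/2}\sum_rz_r\theta_r^2-\frac{\langle z,\theta\rangle^2}{N_+}=:Q(\theta),\\
\frac{N_+}m\mathfrak c_3(\theta)&=\sum_r\theta_r^3+O(m^{-0.49}|\theta|^3).
\end{align*}
Put $z'=z+\sqrt m(\sigma_2-1)\mathbf 1$. In case (W), for $|s|,|\theta|\le\log m$, Taylor's formula through degree four yields
\[
\sum_i\log\tau\Big(\frac{s+x_i\theta}{\sqrt m}\Big)=-\frac{Q(s)+|\theta|^2}2+\frac{H_{z'}(\ii\theta)}{\sqrt m}+R_1+R_2+O(m^{-1.4}).
\]
Here $R_1$ collects the cubic terms involving $s$, and has coefficients $O(m^{-1/2})$. The polynomial $R_2(s,\theta)$ has degree at most four and coefficients $O(m^{-0.9})$. All terms of degree one in $\theta$ vanish, because $\sum_ix_i=0$. In particular, $R_1$ is odd in $s$.

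Exponentiate, keeping the perturbation to second order, and integrate in $s$. The term $R_1$ integrates to zero, and the region $|s|>\log m$ is negligible by \eqref{decay}. Taking $\theta=0$ gives $A(0)=m^{-(M-1)/2}(1+O(m^{-0.9}))\int_\V e^{-Q/2}$. Divide by $A(0)$ and multiply by
\[
\E e^{\ii\langle\theta,\zeta\rangle/\sqrt m}=1-\frac{\E\langle\theta,\zeta\rangle^2}{2m}+O(m^{-1.4}).
\]
The result is
\begin{equation}\label{cf}
\E e^{\ii\langle\theta,\xi\rangle}=e^{-|\theta|^2/2}\Big(1+\frac{H_{z'}(\ii\theta)}{\sqrt m}+R_3(\theta)\Big)+O(m^{-1.4}),\qquad|\theta|\le\log m,
\end{equation}
where $R_3$ is a polynomial of bounded degree with coefficients $O(m^{-0.9})$. In case (R), the same calculation with $s=0$ and no integration gives \eqref{cf}. In both cases the left side is $O(e^{-c|\theta|^2})$ on all of $\V$, by \eqref{decay} and the choice of $\zeta$.

Put $v(x)=\Lambda(z',x)+\kappa\psi(x)$. By \eqref{ft}, $e^{-|\theta|^2/2}H_{z'}(\ii\theta)$ is the Fourier transform of $-\operatorname{div}(\varphi v)$. Fourier inversion shows that $\xi$ has density
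\begin{equation}\label{dens}
\varphi(x)\Big(1+\frac{\langle x,v(x)\rangle-\operatorname{div}v(x)}{\sqrt m}+R_4(x)\Big)+O(m^{-1.3})
\end{equation}
uniformly on $\V$, with $R_4$ of the same kind as $R_3$.

\emph{Transport.} Let $\mathbb B=\{x\in\V:|x|\le\log m\}$ and $\Phi(x)=x+m^{-1/2}v(x)$. On $\mathbb B$, both $v$ and its derivative are $O(m^{0.02})$. For large $m$, $\Phi$ is therefore a $2$-Lipschitz diffeomorphism of $\mathbb B$ onto a set containing $\frac12\mathbb B$.

Bernstein's inequality remains valid for sampling without replacement \cite[Theorem 4]{Hoeffding}. Applied to each $V_r$, together with the moments of $\zeta$, it gives $\E|\xi|^4=O(1)$ and $P(\xi\notin\frac12\mathbb B)=O(m^{-k})$ for every $k$.

Let $\xi'\in\mathbb B$ be the preimage of $\xi$ if $\xi\in\Phi(\mathbb B)$, and let $\xi'=0$ otherwise. On $\mathbb B$,
\[
\frac{\varphi(\Phi(x))\det D\Phi(x)}{\varphi(x)}=1-\frac{\langle x,v(x)\rangle-\operatorname{div}v(x)}{\sqrt m}+O(m^{-0.9}).
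\]
This cancels the first-order term in \eqref{dens}. Apart from its negligible atom, $\xi'$ thus has density $\varphi\,(1+O(m^{-0.8}))+O(m^{-1.3})$ on $\mathbb B$. Its law is within $O(m^{-1.2})$, in total variation, of a probability measure $\mu$ on $\mathbb B$ with density $\varphi\,(1+O(m^{-0.8}))$. These two laws can be coupled with mean squared Euclidean error $O(m^{-1.2}\log^2m)$.

By Talagrand's inequality \cite{Talagrand}, the squared Euclidean Mallows distance from $\mu$ to $\gamma$ is at most
\[
2\int\log\frac{d\mu}{d\gamma}\,d\mu\le2\int\Big(\frac{d\mu}{d\gamma}-1\Big)^2d\gamma=O(m^{-1.6}).
\]
We can therefore choose $g\sim\gamma$ with $\E|\xi'-g|^2=O(m^{-1.1})$. The events $\{g\notin\mathbb B\}$ and $\{\xi\notin\Phi(\mathbb B)\}$ contribute negligibly by the Cauchy--Schwarz inequality, so $\E|\xi-\Phi(g)|^2=O(m^{-1.1})$. Equivalently,
\[
\E\big|V+\zeta-\sqrt m\,g-\Lambda(z,g)-\tfrac12\sqrt m(\sigma_2-1)g-\kappa\psi(g)\big|^2=O(m^{-0.1}).
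\]
Since $\E\|[\zeta]\|^2\le C$ and $\E\|[g]\|^2\le M$, the lemma follows. \hfill$\Box$

\medskip
\noindent{\bf Coupling of the processes.} Let $\D_j$ be the partition of $(0,1]$ into $M^j$ equal half-open intervals. Put $J=\lfloor\log n/\log M\rfloor$ and $m_j=nM^{-j-1}$. If $I\in\D_j$ has children $I_1,\ldots,I_M$, write $y_I=(y(I_1),\ldots,y(I_M))$ for the vector of increments of $y$. Let $[v]_I$ be the function $[v]$ transferred to $I$ by an affine change of variable, and extended by zero. If $y(0)=y(1)=0$, then
\begin{equation}\label{interp}
\sum_{j<J}\sum_{I\in\D_j}[\Pi y_I]_I
\end{equation}
is the polygonal interpolation of $y$ on the grid of mesh $M^{-J}$.

For a Brownian bridge $B$, the vectors $g_I=M^{(j+1)/2}\Pi B_I$, $I\in\D_j$, $j\ge0$, are i.i.d.\ with law $\gamma$. Conversely, such a family determines a Brownian bridge by L\'evy's construction. With $z_I=m_j^{-1/2}(N_I-m_j\mathbf 1)$, define
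\[
\Lambda_B=\sum_{j<J}\sum_{I\in\D_j}[\Lambda(z_I,g_I)]_I,\qquad\Psi_B=\sum_{j<J}\sum_{I\in\D_j}[\psi(g_I)]_I .
\]

\begin{lemma}\label{l4}
In model {\rm (W)} or {\rm (R)}, suppose that for all $p\ge2$ and all intervals $I$ with $n|I|\ge1$,
\begin{equation}\label{H}
\E\big|N(I)-n|I|\big|^p\le C_p(n|I|)^{p/2}.
\end{equation}
Then there are Brownian bridges $B=B_{n,M}$, independent of $\X$, such that
\[
\limsup_{n\to\infty}\frac1J\,\E\big\|Y-\sqrt n\,B-\Lambda_B-\kappa\Psi_B\big\|^2\le C .
\]
\end{lemma}

\noindent{\bf Proof.} For $I\in\D_j$, $j<J$, and with the convention $0/0=0$, write
\begin{equation}\label{split}
\Pi Y_I=V_I+\frac{Y(I)}{N(I)}\Pi N_I,\qquad V_I=R_I-\frac{R(I)}{N(I)}N_I .
\end{equation}

\emph{One interval.} In model (R), condition on $\X$ and $\ell=R(I)$. In model (W), condition on $\X$ and on the unordered weights of the observations in $I$, and let the $x_i$ be these weights minus their average. Then $V_I$ is of the kind considered in Lemma \ref{l3}, with $m=m_j$ and $z=z_I$.

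In model (W), choose $c_0$ so that $Z-1$ and $1-Z$ each lie in $[2c_0,1/(2c_0)]$ with probability at least $2c_0$. In model (R), take $c_0=1/2$. By \eqref{H}, (A2) and the inequalities of Rosenthal and Markov, the configuration fails to be regular with probability at most $C_{M,k}m_j^{-k}$, for every $k$. For large $m_j$, regularity implies $N(I)\ge Mm_j/2$. Since $\E^*(\sigma_2-1)^2\le C/N(I)$, it follows that
\[
\E[(\sigma_2-1)^2;\text{ regular}]\le C/(Mm_j).
\]

Choose $g_I$ by Lemma \ref{l3} when that lemma applies, and independently otherwise. In either case $g_I$ has law $\gamma$ given $(\X,R(I))$. Put
\[
\epsilon_I=V_I-\sqrt{m_j}\,g_I-\Lambda(z_I,g_I)-\kappa\psi(g_I).
\]
As $|V_I|\le2R(I)$, we have $\E|\epsilon_I|^4\le C_Mm_j^4$, which controls the irregular configurations. Hence $\E\|[\epsilon_I]\|^2\le C$ when $m_j\ge m_1(M)$. In the remaining generations, whose number is bounded in terms of $M$, it is at most $C_M$.

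\emph{All intervals.} Keep only the joint law of $(\X,R_I,g_I)$ just constructed. Given $(\X,R)$, draw the $g_I$ independently, each from its conditional law given $(\X,R_I)$. Let $\mathcal F_j$ be generated by $\X$, the totals $R(I)$ for $I\in\D_j$, and the $g_I$ of generations before $j$.

Given $\mathcal F_j$, the vectors $R_I$, $I\in\D_j$, are independent, and each has its conditional law given $(\X,R(I))$. So the $g_I$, $I\in\D_j$, are i.i.d.\ with law $\gamma$ given $\mathcal F_j$. The whole family is therefore i.i.d.\ and independent of $\X$. Completing it independently for $j\ge J$ defines $B$.

We have $\E[V_I\mid\mathcal F_j]=0$, by exchangeability of the weights in (W) and by the multinomial mean in (R). Thus the functions $\sum_{I\in\D_j}[\epsilon_I]_I$ are martingale differences, and
\begin{equation}\label{mart}
\E\Big\|\sum_{j<J}\sum_{I\in\D_j}[\epsilon_I]_I\Big\|^2\le CJ+C_M .
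\end{equation}

\emph{The remaining terms.} Fix $t$, and let $I\in\D_j$ contain it. The last term of $\Pi Y_I$ in \eqref{split} contributes $D_j=Y(I)\Delta_I/N(I)$ at $t$, where $\Delta_I=[\Pi N_I]_I(t)$. The number $\Delta_I$ is a convex combination of two numbers of the form $N(I_1\cup\cdots\cup I_r)-rN(I)/M$. Hence $|\Delta_I|\le N(I)$, and $\E\Delta_I^2\le Cn|I|$ by \eqref{H}. Splitting according to whether $N(I)\ge n|I|/2$ gives $\E(\Delta_I/N(I))^2\le C/(n|I|)$.

If $t\in I'\in\D_{j'}$ and $j\le j'<J$, then $0\le\E^*Y(I)Y(I')\le N(I')$ by \eqref{cov}. Therefore
\[
|\E D_jD_{j'}|\le\E\frac{|\Delta_I\Delta_{I'}|}{N(I)}\le CM^{-(j'-j)/2},
\]
and $\E(\sum_{j<J}D_j)^2\le CJ$ uniformly in $t$.

Finally, $1\le nM^{-J}<M$. By \eqref{cov} and \eqref{H}, replacing $Y$ and $\sqrt nB$ by their interpolations \eqref{interp} costs at most $CM$ in mean square. Together with \eqref{mart}, these bounds prove the lemma. \hfill$\Box$

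\medskip
Apply Lemma \ref{l4} also to model (R) with $G=F$, where every $z_I$ vanishes, and call the resulting process $Y'$. Glue the two couplings along $B$, taking $Y'$ conditionally independent of $(\X,Y)$ given $B$. Then $n^{-1/2}Y'$ has law $P_{n,F}$ and is independent of $\X$. For this target put $\kappa'=1$. For the target $P_{\infty,F}$, put $Y'=\sqrt nB$ and $\kappa'=0$. In both cases, for large $n$,
\begin{equation}\label{up1}
\E\big\|Y-Y'-\Lambda_B-(\kappa-\kappa')\Psi_B\big\|^2\le CJ .
\end{equation}
Given $\X$, the terms attached to different intervals are independent and centered. Also, $\Lambda_B$ is odd in $B$, while $\Psi_B$ is even. If $\E\langle z_I,v\rangle^2\le\lambda_I|v|^2$ for all $v$, Lemma \ref{l2} therefore gives
\begin{equation}\label{up2}
\E\big\|\Lambda_B+(\kappa-\kappa')\Psi_B\big\|^2\le(a\log M+C)\sum_{j<J}\sum_{I\in\D_j}|I|\lambda_I+(\kappa-\kappa')^2(b\log M+C)J .
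\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{t1}.} \emph{Upper bounds.} For $G=F_n$, condition \eqref{H} is a binomial moment bound, and the multinomial covariance allows $\lambda_I=1$. Divide \eqref{up1} and \eqref{up2} by $\log n\sim J\log M$, let $n\to\infty$, and then let $M\to\infty$. This gives the upper bounds in \eqref{r1} and \eqref{r2}. For \eqref{r3}, take $G=F$, $\lambda_I=0$ and $\kappa'=0$.

\emph{Lower bounds.} Let $G=F_n$ and $y=n^{-1/2}Y$. Let $y'$ be any process that has the target law and is independent of $\X$. Fix $\varepsilon\in(0,1)$, and use \eqref{dual} with
\[
L=\lfloor n^{1-\varepsilon}\rfloor,\qquad\nu=F_n-F,\qquad\phi=\phi_\nu+(\kappa-\kappa')n^{-1/2}\chi .
\]
By Lemma \ref{l1}(i), we may take
\[
\eta=Cn^{-1/2}\big(\|S_{2L}\alpha_n\|_\infty+\|S_Ly\|_\infty+\|S_Ly'\|_\infty\big).
\]

Let $W$ be any of these three cosine polynomials. Its value $W(t)$ is the integral, against the process concerned, of a function $\sum_ke_k(t)e_k(\cdot)$ whose supremum norm and squared $L^2$ norm are at most $4L$. Rosenthal's inequality gives
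\[
\E|W(t)|^p\le C_p(L^{p/2}+n^{1-p/2}L^{p-1})\le C_pL^{p/2}.
\]
For $y$, it is applied first given $\X$ and then to the empirical second moment. For the bridge, the bound is a Gaussian moment bound. Nikolskii's inequality $\|W\|_\infty^p\le C_pL\int_0^1|W|^p$ now yields $\E\eta^p\le C_pn^{1-p\varepsilon/2}$ for all $p\ge2$. Since $\|y\|$ and $\|y'\|$ have bounded fourth moments, splitting at $\eta=n^{-\varepsilon/4}$ gives
\begin{equation}\label{eta}
\E(1+\eta)\|y-y'\|^2\le(1+o(1))\,\E\|y-y'\|^2+O(n^{-2}).
\end{equation}

The usual formulas for sample central moments give
\begin{align*}
\E^*[w_jw_k(y)]&=\delta_{jk}+\nu_{jk}-\nu(e_j)\nu(e_k),\\
\E[w_jw_kw_l(y)]&=\kappa n^{-1/2}(1-1/n)(1-2/n)\,t_{jkl}.
\end{align*}
The corresponding moments of $y'$ are $\delta_{jk}$ and $\kappa'n^{-1/2}t_{jkl}$. Since $\E|\nu_{jk}\nu(e_j)\nu(e_k)|\le Cn^{-3/2}$,
\[
\E[\phi(y)-\phi(y')]=\E q(\nu)+(\kappa-\kappa')^2c_L/n+o(1/n).
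\]
The measure $\nu$ is centered and independent of $y'$, so $\E\langle\nabla\phi_\nu(y'),\nabla\chi(y')\rangle=0$. By Lemma \ref{l1}(ii),
\[
\E\|\nabla\phi(y')\|^2\le\E q(\nu)+(\kappa-\kappa')^2(c_L+C)/n .
\]
By \eqref{sums} and \eqref{var}, $n\E q(\nu)=a\log L+O(1)$. Thus \eqref{dual} and \eqref{eta} imply
\[
\liminf_{n\to\infty}\frac n{\log n}\,\E\|y-y'\|^2\ge(1-\varepsilon)\big(a+b(\kappa-\kappa')^2\big).
\]
Let $\varepsilon\to0$. For \eqref{r3}, apply the same argument to any coupling of $y=\alpha_n$ with $y'=B$, using $\phi=n^{-1/2}\chi$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t2}.} Theorem \ref{t1} gives the upper bound, and reduces the last assertion to the first. For the lower bound, we may take $F_0$ uniform on $[0,1]$. On $\mathcal U_\delta$ we have $d_F^2\ge(1-\delta)d^2$, and these sets shrink as $\delta$ decreases. It is therefore enough to prove the lower bound for the loss $d^2$, for every $\delta$.

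We have $\E\|\alpha_n\|^2\le1/4$. Replacing $Q_n$ by the point mass at $0$ whenever $\int\|y\|^2dQ_n>1$ thus does not increase the loss. So we may assume that $d(Q_n,P_{n,F})\le3/2$.

Fix $\varepsilon\in(0,1/2)$, and put
\[
r=\lfloor n^{1-\varepsilon}\rfloor,\qquad A=n^{\varepsilon/2},\qquad L=\lfloor n^{1-2\varepsilon}\rfloor .
\]
Choose $F$ at random as follows. Its density $f$ is constant on each of $r$ equal cells, and the cell probabilities are Dirichlet with all parameters equal to $A$. Expectations now include this prior. Let $\bar F=\E[F\mid\X]$, with density $\bar f$, and put
\[
\nu=\bar F-F,\qquad\eta=\|f-1\|_\infty+\|\bar f-1\|_\infty .
\]
Represent the cell probabilities as independent gamma variables divided by their sum, which is independent of the ratios. Rosenthal's inequality gives $\E|f(t)-1|^p\le C_pA^{-p/2}$ and $\E F(e_j)^4\le C(rA)^{-2}$. Summing over cells, and using Jensen's inequality for $\bar f$, we get
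\begin{equation}\label{eta2}
\E\eta^p\le C_pn^{1-p\varepsilon/4}\qquad(p\ge2).
\end{equation}

The posterior is Dirichlet with total parameter $n+rA$. If $v^\circ$ is obtained by averaging $v$ over each cell, it follows that
\[
\E[\nu(v)\mid\X]=0,\qquad\E[\nu(v)^2\mid\X]=\frac{\operatorname{Var}_{\bar F}(v^\circ)}{n+rA+1}.
\]
For $v=e_je_k$ with $j,k\le L$, we have $\|v-v^\circ\|_\infty\le CL/r\to0$. Also $rA=o(n)$ and $\E\eta\to0$. By \eqref{var}, $n\E\nu_{jk}^2=1-\frac12\delta_{jk}+o(1)$ uniformly in $j,k\le L$. Hence
\[
\E q(\nu)=(a+o(1))\frac{\log L}n .
\]

Given $(F,\X)$, couple $y\sim Q_n(\X)$ and $y'\sim P_{n,F}$ optimally. By Lemma \ref{l1}(i), inequality \eqref{dual} holds for $\phi_\nu$ with the present $\eta$. Since $\phi_\nu$ is linear in $\nu$ and $Q_n$ depends only on $\X$, we have $\E\phi_\nu(y)=0$. Since $F(e_je_k)=\bar F(e_je_k)-\nu_{jk}$,
\[
-\E[\nu_{jk}\,w_jw_k(y')]=\E\nu_{jk}^2+\E[\nu_{jk}F(e_j)F(e_k)].
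\]
The last term is $O(n^{-1/2}(rA)^{-1})=o(1/n)$. Therefore $-\E\phi_\nu(y')=(1+o(1))\E q(\nu)$.

By Lemma \ref{l1}(ii), \eqref{eta2} and the deterministic bound $q(\nu)\le C\log n$,
\[
\E\|\nabla\phi_\nu(y')\|^2\le\E(1+\eta)q(\nu)=(1+o(1))\E q(\nu).
\]
It follows that $\E(1+\eta)d^2(Q_n,P_{n,F})\ge(a+o(1))n^{-1}\log L$, uniformly in $Q_n$.

The loss is bounded, so by \eqref{eta2} the event $\{\eta>n^{-\varepsilon/8}\}$ contributes $O(n^{-2})$. Outside this event, $F\in\mathcal U_\delta$ for large $n$. Consequently
\[
\sup_{F\in\mathcal U_\delta}\E_F\,d^2(Q_n,P_{n,F})\ge(1-2\varepsilon)(a+o(1))\frac{\log n}n ,
\]
and we let $\varepsilon\to0$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t3}.} Here $X_i$ and $F$ refer to the original scale. Let $W$ have density $K$ and be independent of $\X$. Put $U=F(X_1)$ and $\widetilde U=F(X_1+hW)$. On the uniform scale we are in model (R), with
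\[
N(I)=\sum_{i=1}^nk_I(X_i),\qquad k_I(x)=P\big(F(x+hW)\in I\big)\in[0,1].
\]
By (K2), the density $\rho$ of $\widetilde U$ satisfies $\|\rho-1\|^2\le C/n$. Hence
\begin{equation}\label{bias}
\big|\E N(I)-n|I|\big|^2\le n^2|I|\int_I(\rho-1)^2\le Cn|I| .
\end{equation}
Together with Rosenthal's inequality, this proves \eqref{H}.

\emph{Upper bound.} Let $I\in\D_j$, $j<J$. By the Cauchy--Schwarz inequality, $(\sum_rv_rk_{I_r})^2\le k_I\sum_rv_r^2k_{I_r}$. In view of \eqref{bias}, we may therefore take
\[
\lambda_I=(1+Cm_j^{-1/2})\|k_I\|_\infty+|\E z_I|^2 .
\]
Again by \eqref{bias}, $\sum_{I\in\D_j}|\E z_I|^2\le n\|\rho-1\|^2\le C$. Moreover $\|k_I\|_\infty\le\min\{1,\|K\|_\infty|F^{-1}(I)|/h\}$. Fix $T>0$ and separate the intervals contained in $F([-T,T])$ from the others. This gives
\[
\sum_{I\in\D_j}|I|\,\|k_I\|_\infty\le\min\Big\{1,\ P(|X_1|>T)+2M^{-j}+\frac{2T\|K\|_\infty}{hM^j}\Big\}.
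\]
Use the first bound when $M^j\le1/h$, and the second otherwise. Summing over $j$, and letting first $n$ and then $T$ tend to infinity, we find
\[
\limsup_{n\to\infty}\frac1J\sum_{j<J}\sum_{I\in\D_j}|I|\lambda_I\le\beta .
\]
Now apply \eqref{up1} and \eqref{up2} with $\kappa=\kappa'=1$, and let $M\to\infty$. The risk is at most $(a\beta+o(1))n^{-1}\log n$.

\emph{Lower bound.} Let $y=n^{-1/2}Y$, and let $y'$ be any uniform empirical process of size $n$ independent of $\X$. Fix $\varepsilon\in(0,\beta)$ and take $L=\lfloor n^{\beta-\varepsilon}\rfloor$. Let $\nu$ be the empirical measure of the $F(X_i)$ minus Lebesgue measure. For $\phi=\phi_\nu$, estimate \eqref{eta} holds as before, with $\eta=\frac12\|S_{2L}\nu\|_\infty$.

We have $\E^*[w_jw_k(y)]=G(e_je_k)-G(e_j)G(e_k)$. Since $|\E G(e_j)|\le\|\rho-1\|$, we also have $\E G(e_j)^4\le Cn^{-2}$. As $f$ is bounded, $|\widetilde U-U|\le Ch$, and so
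\[
n\,\E[\nu_{jk}G(e_je_k)]=\operatorname{Cov}\big(e_je_k(U),e_je_k(\widetilde U)\big)=1-\tfrac12\delta_{jk}+O(Lh).
\]
Because $Lh\to0$, it follows that $\E\phi_\nu(y)=(a+o(1))n^{-1}\log L$. On the other hand, $\E\phi_\nu(y')=0$, and
\[
\E\|\nabla\phi_\nu(y')\|^2\le\E q(\nu)=(a+o(1))n^{-1}\log L .
\]
By \eqref{dual}, the risk is at least $(a(\beta-\varepsilon)+o(1))n^{-1}\log n$. Let $\varepsilon\to0$. \hfill$\Box$

\end{document}
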